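# The Logarithmic Price of the Horizon in Model-based RL: Tight Second-Order Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhou, Lui and Sun (2024) showed that Maximum Likelihood Estimation (MLE) with optimistic planning has second-order regret that depends on the horizon $H$ only through logarithms. We determine how far this guarantee can be improved. Consider $K$ episodes, a class of $N$ transition models with $\ell_1$ Eluder dimension $d$, and returns in $[0,1]$ with variance at most $\sigma^2$. Let $R=H/\sigma^2$, and suppose that $N$ and $K$ exceed mild thresholds. If $d\ge 13\log^*R$, the minimax regret is
$$\Theta\Big(\sigma\sqrt{dK\,\log N\,\log R}\Big)$$
with absolute constants, and optimistic MLE attains it. Thus $\sqrt{\log H}$ multiplies the leading term of every algorithm, in contrast with tabular MDPs, where the horizon can be removed entirely. For each fixed $d$, the rate is instead
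$$\Theta_d\Big(\sigma\sqrt{K\,\log N\,\log R\,/\log^{(d)}R}\Big),$$
where $\log^{(d)}$ is the $d$-fold iterated logarithm. So the horizon costs nothing when $d=1$, a factor $\sqrt{\log H/\log\log H}$ when $d=2$, a factor $\sqrt{\log H/\log\log\log H}$ when $d=3$, and so on.

## 1 Introduction

Horizon-free Reinforcement Learning (RL) asks whether long episodes make learning harder once the total reward is normalized. For time-homogeneous tabular MDPs, regret bounds with no dependence on $H$ are known (Zhang et al., 2022; Zhou et al., 2026). For general function approximation, Wang et al. (2024b) analyzed optimistic model-based RL (O-MBRL), which plans optimistically over the models of near-maximal likelihood. Their regret bound is
$$O\bigg(\sqrt{\sum_{k}\mathrm{Var}_{\pi^k}\cdot d\log\frac{KH|\mathcal P|}{\delta}\log(KH)}+d\log\frac{KH|\mathcal P|}{\delta}\log(KH)\bigg).\tag{1}$$
Here $\mathcal P$ is the model class, $d$ is its $\ell_1$ Eluder dimension, and $\mathrm{Var}_{\pi^k}$ is the variance of the return in episode $k$.

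The factor $\log(KH)$ in (1) comes from summing an Eluder pigeonhole bound over the possible scales of the one-step error. It is natural to suspect that this sum is wasteful. If one places an independent hard instance at every scale, the Eluder dimensions of the instances add up, and nothing is gained. We show that the instances can be coupled so that their difficulties add while their dimensions do not. Our main conclusion is the following.

> *Under a bound on the Eluder dimension, the logarithm of the horizon is a real statistical cost, and it multiplies the leading term of the regret.*

With $R=H/\sigma^2$, our contributions are these.

1. **A lower bound that is tight up to absolute constants.** For $d\ge13\log^*R$, every algorithm suffers regret $\Omega(\sigma\sqrt{dK\log N\log R})$ (Theorem 1). Consequently, (1) is attained with both of its logarithmic factors, at every horizon $H\ge4$ (Corollary 1). Moreover, no bound of the form $\mathrm{poly}(d,\log|\mathcal P|,\log K)\sqrt K$ is possible, even for $d=2$ (Corollary 2).

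2. **The matching improvement of (1).** For O-MBRL, the factor $\log(KH)$ can be replaced by $\log R$, and the factor $\log(KH|\mathcal P|/\delta)$ by $\log(|\mathcal P|/\delta)$ (Theorem 2). Hence O-MBRL is minimax optimal when $d\ge13\log^*R$.

3. **The rate at every fixed dimension.** Some condition on $d$ is needed in item 1. For fixed $d$, the correct factor is $\log R/\log^{(d)}R$. We prove the lower bound and give a new algorithm that matches it (Theorems 1 and 3).

## 2 Related Work

**Horizon-free bounds.** For tabular MDPs, Li et al. (2022) removed $H$ from the sample complexity, and Zhang et al. (2022) removed it from the regret. Zhou et al. (2026) obtained $\tilde O(\sqrt{|\mathcal S||\mathcal A|K}+|\mathcal S|^8|\mathcal A|^3)$ with no hidden dependence on $H$. Under general function approximation, the bounds of Huang et al. (2024) and Wang et al. (2024b) contain logarithms of $H$. Corollary 2 shows that the tabular results have no analogue under the assumptions of Wang et al. (2024b).

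**Lower bounds.** The closest result is due to Jia et al. (2024). For contextual bandits with Hellinger Eluder dimension $d$ and total variance $\Lambda$, they prove a lower bound $\Omega(\sqrt{d\Lambda}+d)$. It contains neither the size of the class nor a logarithm of the range of scales. Chen (2026) separates horizon-free tabular RL from contextual bandits by a factor $\sqrt{\ln\ln\ln|\mathcal S|}$.

Our factor $\log N$ comes from the grouped bandits of Chen, He and Zhang (2023), where a pull reveals a whole group of arms and the null instance is compared with a mixture. Chen (2026) also uses this mechanism, with random sign vectors summed along an episode. The new part of our construction is the hierarchy of scales and information leaks that keeps the Eluder dimension small.

**Eluder dimension and decoupling.** The Eluder dimension and its pigeonhole argument are due to Russo and Van Roy (2013). The $\ell_1$ version is from Liu et al. (2022). Our second algorithm trades reward against information, as do information-directed sampling (Russo and Van Roy, 2014) and the estimation-to-decisions method (Foster et al., 2021). Its analysis uses a decoupling inequality in the sense of Zhang (2022) and the tempered posterior of Zhang (2006). We are not aware of an earlier Eluder bound that involves iterated logarithms.

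## 3 Preliminaries

**Markov Decision Processes.** We use the online setting of Wang et al. (2024b). The state and action spaces $\mathcal S,\mathcal A$ are finite but arbitrarily large. The horizon is $H\ge4$. The initial state $s_0$ and the reward function $r$ are known. The time-homogeneous transition $P^\star$ belongs to a known finite class $\mathcal P$.

Policies are deterministic and may depend on the step. We write $x_h=(s_h,a_h)$, and $P^\pi$ for the law of the trajectory $(x_0,\dots,x_{H-1},s_H)$ under model $P$ and policy $\pi$. The value functions are $V^\pi_{h;P}$. We set $V^\pi_P=V^\pi_{0;P}(s_0)$ and $V^\star_P=\max_\pi V^\pi_P$, and we let $\pi_P$ attain this maximum. The variance of the return is $\mathrm{Var}_{\pi;P}$. The subscript $P$ is dropped when $P=P^\star$.

**Assumptions.** In every model of $\mathcal P$, the return lies in $[0,1]$ almost surely and all value functions lie in $[0,1]$.

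**Eluder dimension.** Let $\mathbb H^2(p,q)=1-\sum_y\sqrt{p(y)q(y)}$, and define
$$g_{P,Q}(x)=\mathbb H^2(P(x),Q(x)),\qquad \Psi_Q=\{g_{P,Q}:P\in\mathcal P\}.$$

**Definition 1.** Points $x^1,\dots,x^n$ form an *$\epsilon$-eluder sequence* for a class $\Psi$ of nonnegative functions if, for each $t$, some $g_t\in\Psi$ satisfies $\sum_{s<t}g_t(x^s)\le\epsilon<g_t(x^t)$. We write $\mathrm{DE}_1(\Psi)$ for the greatest length of such a sequence over all $\epsilon>0$.

Our hard instances have small dimension at every scale, so in particular at the scale $1/(KH)$ used in (1).

**Minimax regret.** The regret is $\mathrm{Reg}=\sum_{k=1}^K(V^\star-V^{\pi^k})$. Let $d\ge1$ be an integer and $\sigma\in(0,1]$. A *$(d,N,\sigma)$-problem* is an instance of the above setting in which $|\mathcal P|\le N$ and
$$\mathrm{DE}_1(\Psi_Q)\le d,\qquad \mathrm{Var}_{\pi;Q}\le\sigma^2\qquad\text{for all }Q\in\mathcal P\text{ and all }\pi.$$
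Taking $\sigma=1$ puts no restriction on the variance. The *minimax regret* $\mathfrak R$ is the infimum of all $B$ such that every $(d,N,\sigma)$-problem of horizon $H$ has an algorithm with $\Pr(\mathrm{Reg}\le B)\ge3/4$ for every $P^\star\in\mathcal P$.

**Additional notations.** Throughout, $R=H/\sigma^2$. The logarithm $\log$ is binary and $\ln$ is natural. We write $\log^{(d)}$ for the $d$-fold iterate of $\log$, and $\log^*y$ for the least $q\ge0$ with $\log^{(q)}y\le1$. A hypothesis such as $\log^{(d)}R\ge1$ includes the requirement that the iterate is defined. The letters $c,C$ denote positive absolute constants.

## 4 Lower Bound

**Theorem 1 (Main lower bound).** *Let $N\ge\max\{2^{24},(d\log R)^2\}$ and $\sigma^2K\ge d\log R\,\ln N$. Set*
$$\text{(a) }\ D=\frac{d\log R}{104}\ \text{ if }d\ge13\log^*R,\qquad\qquad\text{(b) }\ D=\frac{\log R}{9d\log^{(d)}R}\ \text{ if }\log^{(d)}R\ge1.$$
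*In either case there is a $(d,N,\sigma)$-problem of horizon $H$ with the following property. For every algorithm, there is a $P^\star\in\mathcal P$ under which, with probability at least $1/2$,*
$$\mathrm{Reg}\ge\frac{\sigma}{500}\sqrt{DK\ln N}.$$

Regret is nonnegative, so half of this bound also holds in expectation. Choosing a small variance recovers every factor of (1).

**Corollary 1 (Tightness of (1)).** *Let $N\ge\max\{2^{24},KH\}$, $d\ge13\log^*(KH)$ and $\sqrt K\ge d\log(KH)\ln N$. There is a class of at most $N$ models with Eluder dimension at most $d$ on which every algorithm satisfies, for some $P^\star$ and with probability at least $1/2$,*
$$\mathrm{Reg}\ge c\bigg(\sqrt{\sum_k\mathrm{Var}_{\pi^k}\cdot d\log(KHN)\log(KH)}+d\log(KHN)\log(KH)\bigg).$$

*Proof.* Apply Theorem 1(a) with $\sigma^2=K^{-1/2}$. Then $\frac12\log(KH)\le\log R\le\log(KH)$ and $\log(KHN)\le2\log N$. Moreover, $\sigma^2K$ is at least $\sum_k\mathrm{Var}_{\pi^k}$ and at least $d\log(KH)\ln N$. ∎

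The cost of the horizon also appears in very small classes.

**Corollary 2 (No completely horizon-free bound).** *For all large $H$ and all $K\ge C\log H\log\log H$, there is a class of $O(\log^2H)$ models with Eluder dimension at most $2$ on which every algorithm has worst-case expected regret at least $c\sqrt{K\log H}$. Hence no algorithm guarantees regret $\mathrm{poly}(d,\log|\mathcal P|,\log K)\sqrt K$.*

*Proof.* Apply Theorem 1(b) with $d=2$, $\sigma=1$ and $N=\lceil4\log^2H\rceil$. For the last claim, take the smallest admissible $K$. Then $\log|\mathcal P|$ and $\log K$ are both $O(\log\log H)$. ∎

### 4.1 Proof Sketch of Theorem 1

The full proof is in Appendix D.

There are $n$ groups of $m$ arms, and exactly one arm is good. Playing an arm of group $i$ reveals, on average, about $w_i$ coin flips for every arm. The reward is determined by the majority of the chosen arm's flips. If the good arm is in group $i$, its coin has bias about $\Delta/\sqrt{w_i}$ there. For every $w_i\in[\sigma^2,H]$ we can arrange that the gap is of order $\sigma\Delta$ and that one episode carries information of order $\Delta^2$. The groups are therefore equally hard, although their one-step squared Hellinger distances $\Delta^2/w_i$ are spread over $\log R$ dyadic scales.

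If a group revealed nothing about the other groups, the Eluder dimension would be about $n$. We therefore let information leak. The groups are arranged in nested blocks of sizes $1=n_0<n_1<\dots<n_J$. Each group gives an $n_q^{-2}$ fraction of its information rate to the other groups in its level-$q$ block. The total leak is at most $\sum_{q}1/n_q\le2$, so it speeds up learning by only a constant factor. The regret is still of order $\sigma\sqrt{nK\ln m}$.

The Eluder dimension, however, only registers whether a distance exceeds a threshold $\epsilon$. Apart from an effect of the reference model, the models visible from group $i$ at this threshold form a level-$q$ block when
$$n_{q+1}^{-2}\,\Delta^2/w_i\le\epsilon<n_q^{-2}\,\Delta^2/w_i.$$
This confines $w_i$ to $O(\log n_{q+1})$ dyadic scales. If a level-$q$ block spans that many scales, then level $q$ contributes only $O(1)$ to the dimension. Each additional unit of dimension thus allows the block size to be exponentiated. Dimension $d$ accommodates about $\log R/\log^{(d)}R$ groups. Once $d$ is of order $\log^*R$ every scale is occupied, and further dimension buys $\Omega(d)$ groups per scale.

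## 5 Upper Bounds

Let $\mathcal L_k(P)=\sum_{i<k}\sum_{h}\ln P(s^i_{h+1}\mid x^i_h)$ be the log-likelihood before episode $k$. The version space is
$$\widehat{\mathcal P}^k(\beta)=\Big\{P\in\mathcal P:\mathcal L_k(P)\ge\max_{Q\in\mathcal P}\mathcal L_k(Q)-\beta\Big\}.$$

> **Algorithm 1: O-MBRL (as studied by Wang et al., 2024b).** In episode $k$, choose $P^k\in\arg\max_{P\in\widehat{\mathcal P}^k(\beta)}V^\star_P$ and play $\pi^k=\pi_{P^k}$.

**Theorem 2 (Sharp regret of O-MBRL).** *Suppose $\mathrm{DE}_1(\Psi_{P^\star})\le d$ and $\beta\ge\ln(3|\mathcal P|/\delta)$ with $\delta\in(0,1)$. Fix $\sigma\in(0,1]$. With probability at least $1-\delta$, the following holds: if $\sum_k\mathrm{Var}_{\pi^k}\le\sigma^2K$, then*
$$\mathrm{Reg}\le C\big(\sigma\sqrt{dK\beta\log R}+d\beta\log R\big).$$

The algorithm does not need to know $d$ or $\sigma$.

**A faster rate at small dimension.** Assume $\log^{(d)}R\ge4$, and put
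$$\Gamma=\frac{d^2\log R}{\log^{(d)}R},\qquad C_0=2^{21},\qquad\mathcal P_v=\{P\in\mathcal P:V^\star_P\ge v\}.$$
For a distribution $\mu$ on models, let $\mathrm{med}_\mu(\pi)$ be the smallest median of $V^\pi_Q$ when $Q\sim\mu$. Let $I_\mu(\pi)=\mathbb E_{P,Q\sim\mu}\mathbb H^2(P^\pi,Q^\pi)$, where $P$ and $Q$ are independent.

Algorithm 2 runs a binary search for $V^\star$. For each target $v$, it plays policies that either nearly reach $v$ or are informative. We assume $K=2^{\bar t}$; otherwise, round $K$ up and stop early.

> **Algorithm 2: Median planning with an information bonus.** Set $[v_-,v_+]=[0,1]$. Run the following phases $t=0,\dots,\bar t$, stopping after $K$ episodes in total.
>
> 1. Discard all data. Set $v=(v_-+v_+)/2$ if $t<\bar t$, and $v=v_-$ if $t=\bar t$. Set
> $$\beta_t=\ln\frac{2^{\bar t-t+2}N}{\delta},\quad\eta_t=\min\Big\{1,\sqrt{\frac{\Gamma\beta_t}{\sigma^22^t}}\Big\},\quad B_t=16C_0\big(\sigma\sqrt{\Gamma\beta_t2^t}+\Gamma\beta_t\big).$$
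> 2. For $k=1,\dots,2^t$:
>    - If $\mathcal P_v\cap\widehat{\mathcal P}^k(\beta_t)=\emptyset$, set $v_+=v$ and abort the phase.
>    - Otherwise let $\mu_k(P)\propto e^{\mathcal L_k(P)/2}$ on $\mathcal P_v$, and play $\pi^k\in\arg\max_\pi\{\mathrm{med}_{\mu_k}(\pi)+(C_0\Gamma/\eta_t)I_{\mu_k}(\pi)\}$.
> 3. If the phase was not aborted, set $v_-=\max\{v_-,\,v-2^{-t}B_t\}$.

**Theorem 3 (Regret of Algorithm 2).** *Let $\log^{(d)}R\ge4$ and $\delta\in(0,1/2]$. On every $(d,N,\sigma)$-problem, with probability at least $1-\delta$,*
$$\mathrm{Reg}\le C\Big(\sigma\sqrt{\Gamma K\ln(N/\delta)}+\Gamma\ln(NK/\delta)\log^2(2K)\Big).$$

**Corollary 3 (Minimax regret).** *Let $N\ge\max\{2^{24},(d\log R)^2\}$.*

*(a) If $d\ge13\log^*R$ and $\sigma^2K\ge d\log R\,\ln N$, then*
$$c\le\frac{\mathfrak R}{\sigma\sqrt{dK\ln N\log R}}\le C.$$

*(b) If $\log^{(d)}R\ge4$ and $\sigma^2K\ge d^2\log R\,\ln N\log^6(2K)$, then*
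$$\frac{c}{\sqrt d}\le\frac{\mathfrak R}{\sigma\sqrt{K\ln N\,\log R/\log^{(d)}R}}\le Cd.$$

*Proof.* The lower bounds follow from Theorem 1. For the upper bounds, use Theorem 2 with $\beta=\ln(12N)$ and Theorem 3 with $\delta=1/4$. In each case the condition on $K$ makes the second term at most a constant times the first. ∎

## 6 Conclusion

For $d\ge13\log^*R$, the horizon logarithm in the online guarantee of Wang et al. (2024b) can be reduced to $\log(H/\sigma^2)$ and no further, and O-MBRL attains this rate. At fixed dimension $d$, the best algorithm saves a further factor of order $\sqrt{\log^{(d)}R}$.

Several questions remain. For $d<13\log^*R$ our upper and lower bounds differ by a power of $d$, so we do not describe the transition near $\log^*R$ up to absolute constants. We have not optimized the lower-order terms. Algorithm 2 needs to know $d$ and $\sigma$, and we make no claim of computational efficiency. Finally, our hard instances have very large state spaces, and our results do not address the offline setting.

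## A Summary of the Appendix

Appendix B proves two facts about the Eluder dimension, and Appendix C collects supporting lemmas. Appendix D proves Theorem 1 and can be read on its own. Appendix E proves Theorems 2 and 3.

For $\eta\in(0,1]$ we write
$$\psi(y)=\min\{y,\eta\sqrt y\}.$$
Note that $\eta y\le\psi(y)\le y$ on $[0,1]$. We use Ville's inequality: a nonnegative supermartingale that starts at $Z_1$ ever exceeds $b$ with probability at most $Z_1/b$.

## B Analysis of the Eluder Dimension

The first lemma is the bucketing argument of Russo and Van Roy (2013).

**Lemma 1 (Counting).** *Let $\mathrm{DE}_1(\Psi)\le d$, and let $g_t\in\Psi$ and $x^t$ satisfy $\sum_{s<t}g_t(x^s)\le B$ for all $t$. Then for every $\epsilon>0$, at most $d(B/\epsilon+1)$ indices $t$ have $g_t(x^t)>\epsilon$.*

*Proof.* Take $\lfloor B/\epsilon\rfloor+1$ buckets and process these indices in order. Put $x^t$ in a bucket whose current points have total $g_t$-value at most $\epsilon$. Such a bucket exists because the total over all buckets is at most $B$. Each bucket is an $\epsilon$-eluder sequence, so it holds at most $d$ points. ∎

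The second lemma is the source of the iterated logarithm in Theorem 3.

**Lemma 2 (Decoupling).** *Let $\mathrm{DE}_1(\Psi)\le d$ and $\log^{(d)}R\ge4$. Let $(g,x)$ be a finitely supported random pair with $g\in\Psi$, and let $(g',x')$ be an independent copy.*

*(a) If $g(x)\in[\alpha,\alpha R]$ almost surely for some $\alpha>0$, then*
$$\mathbb E\min\Big\{1,\frac{g(x')}{g'(x')}\Big\}\ge\frac1{64\Gamma}.$$

*(b) If $g(x)\ge\eta^2/R$ almost surely, then*
$$\mathbb E\,\frac{\min\{g(x'),g'(x')\}}{\psi(g'(x'))}\ge\frac1{192\Gamma}.$$

*Proof.* (a) Let $\kappa$ be the expectation, $L=\log R$ and $A=\frac14\log^{(d)}R\ge1$. Suppose that $\kappa<1/(64\Gamma)=A/(16d^2L)$. We construct an eluder sequence of length $d+1$.

Call a pair $(g',x')$ *quiet* if $\mathbb E_g\min\{1,g(x')/g'(x')\}\le2\kappa$. By Markov's inequality, quiet pairs have probability at least $1/2$. The *position* of a pair $(g,x)$ is $\log(g(x)/\alpha)\in[0,L]$.

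Let $F(y)$ be the probability that a pair is quiet and has position less than $y$. The function $F(y)-y/(4L)$ is lower semicontinuous, so it has a minimizer $y_0\in[0,L]$. We claim that
$$\Pr\big(\text{quiet, with position in }[y_0,y_0+u]\big)\ge\frac u{4L}\qquad\text{for }0<u\le L.\tag{2}$$
If $y_0+u\le L$, this follows from minimality. Otherwise the probability is at least $1/2-F(y_0)$. Comparison with $y=0$ gives $F(y_0)\le1/4$, which proves (2).

Set $u_1=1$ and $u_{t+1}=A2^{u_t}$. This sequence increases, and $2u_2=\log^{(d)}R$. For $t\ge2$ we have $2A\le u_t$, so $2u_{t+1}\le u_t2^{u_t}\le2^{2u_t}$. By induction, $2u_{d+1}\le L$.

Let $\epsilon=\alpha2^{y_0-1}$. For $t=1,\dots,d+1$ we choose a quiet pair $(g_t,x^t)$ with position in $[y_0,y_0+u_t]$, such that $g_t(x^s)\le\epsilon/d$ for all $s<t$. The first pair exists by (2).

Suppose that $t\le d$ pairs have been chosen. They satisfy $\epsilon<g_s(x^s)\le2^{u_s+1}\epsilon$. Since they are quiet, Markov's inequality gives $\Pr_g(g(x^s)>\epsilon/d)\le4d\kappa2^{u_s}$. The union of these $t$ events has probability at most
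$$4d^2\kappa2^{u_t}<\frac{u_{t+1}}{4L}.$$
By (2), the next pair exists. The points $x^1,\dots,x^{d+1}$ form an $\epsilon$-eluder sequence, a contradiction.

(b) For $j\ge0$, let $p_j$ be the probability that $g(x)\in[\eta^2R^{j-1},\eta^2R^j)$. On this band $y/\psi(y)\ge\phi_j$, where $\phi_0=1$ and $\phi_j=2^{j-1}$ for $j\ge1$. Keep only the outcomes in which both pairs fall in the same band, and apply (a) conditionally on each band. The expectation is then at least $\sum_jp_j^2\phi_j/(64\Gamma)$. Since $\sum_j1/\phi_j=3$, the Cauchy–Schwarz inequality gives $\sum_jp_j^2\phi_j\ge1/3$. ∎

## C Supporting Lemmas

The next lemma adapts the variance conversion argument of Wang et al. (2024b), and its one-step inequality is a form of Lemma 4.3 of Wang et al. (2024a). We add a stopping time, and we charge large one-step errors at the square-root rate.

**Lemma 3 (Stopped simulation lemma).** *Fix $P,Q\in\mathcal P$ and a policy $\pi$, and let $g=g_{P,Q}$. Let $T$ be the least $h\le H$ with $\sum_{h'<h}g(x_{h'})>1$, or $T=H$ if there is none. Then $\sum_{h<T}g(x_h)\le2$, and*
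$$|V^\pi_P-V^\pi_Q|\le\eta\,\mathrm{Var}_{\pi;Q}+\frac{40}\eta\,\mathbb E_{Q^\pi}\sum_{h<T}\psi(g(x_h)).$$

*Proof.* The first claim holds because $g\le1$. All expectations below are under $Q^\pi$. The symbols $\mathbb E_h$ and $\mathbb V_h$ denote mean and variance given the trajectory up to $x_h$. Define
$$D_h=V^\pi_{h;P}(s_h)-V^\pi_{h;Q}(s_h),\qquad\xi_h=\sum_{s}\big(P(s|x_h)-Q(s|x_h)\big)V^\pi_{h+1;P}(s),$$
$$u=\mathbb E\sum_{h<T}\psi(g(x_h)),\qquad U=\mathbb E\sum_{h<T}|\xi_h|.$$
We have $|D_h|\le1$, $D_H=0$ and $D_h=\xi_h+\mathbb E_hD_{h+1}$. Also $\Pr(T<H)\le\mathbb E\sum_{h<T}g(x_h)\le u/\eta$. Telescoping up to $T$ gives
$$|D_0|\le U+u/\eta.\tag{3}$$

Next,
$$\mathbb V_hD_{h+1}=\mathbb E_hD_{h+1}^2-(D_h-\xi_h)^2\le\mathbb E_hD_{h+1}^2-D_h^2+2|\xi_h|.$$
Telescoping gives $\mathbb E\sum_{h<T}\mathbb V_hD_{h+1}\le u/\eta+2U$. Let $W_h=\mathbb V_h\big(V^\pi_{h+1;P}(s_{h+1})\big)$. The law of total variance gives $\mathbb E\sum_h\mathbb V_h\big(V^\pi_{h+1;Q}(s_{h+1})\big)=\mathrm{Var}_{\pi;Q}$. Therefore
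$$\mathbb E\sum_{h<T}W_h\le2\,\mathrm{Var}_{\pi;Q}+2u/\eta+4U.\tag{4}$$

To bound $\xi_h$, center $V^\pi_{h+1;P}$ at its mean under $Q(x_h)$ and use the identity $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q(\sqrt p-\sqrt q)$. By the Cauchy–Schwarz and AM–GM inequalities,
$$|\xi_h|\le2g(x_h)+2\sqrt{2g(x_h)W_h}\le\frac\eta8W_h+\frac{18}\eta g(x_h).$$
Bounding $|\xi_h|$ by the total variation distance also gives $|\xi_h|\le\sqrt{2g(x_h)}$. Use the first bound when $g(x_h)\le\eta^2$ and the second otherwise. In both cases $|\xi_h|\le\frac\eta8W_h+\frac{18}\eta\psi(g(x_h))$. With (4),
$$U\le\frac\eta4\mathrm{Var}_{\pi;Q}+\frac u4+\frac U2+\frac{18u}\eta.$$
Hence $U\le\eta\mathrm{Var}_{\pi;Q}+37u/\eta$, and (3) completes the proof. ∎

Comparisons of the following kind are standard; see, for example, Foster et al. (2024).

**Lemma 4 (From steps to trajectories).** *Let $G=\sum_hg_{P,Q}(x_h)$. Then $\mathbb E_{Q^\pi}\min\{2,G\}\le18\,\mathbb H^2(P^\pi,Q^\pi)$.*

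*Proof.* Let $\gamma=\mathbb H^2(P^\pi,Q^\pi)$ and $Y=\prod_h\sqrt{P(s_{h+1}|x_h)/Q(s_{h+1}|x_h)}$. Under $Q^\pi$ we have $\mathbb EY=1-\gamma$ and $\mathbb EY^2\le1$. So $\mathbb E(1-Y)^2\le2\gamma$, and $\Pr(Y<1/2)\le8\gamma$.

The $h$-th factor of $Y$ has conditional mean $1-g_{P,Q}(x_h)\le e^{-g_{P,Q}(x_h)}$, so $\mathbb E[Ye^G]\le1$. It follows that $\mathbb E[YG]\le\mathbb E[Y(e^G-1)]\le\gamma$. Finally, $\min\{2,G\}\le2YG+2\cdot\mathbb 1\{Y<1/2\}$. ∎

**Lemma 5 (Time-uniform MLE bound).** *For any algorithm and any $\beta>0$, each of the following holds with probability at least $1-|\mathcal P|e^{-\beta}$.*

1. *$P^\star\in\widehat{\mathcal P}^k(\beta)$ for all $k$.*
2. *$\sum_{i<k}\sum_hg_{P,P^\star}(x^i_h)\le\frac32\beta$ for all $k$ and all $P\in\widehat{\mathcal P}^k(\beta)$.*

*Proof.* For each $P$, both
$$e^{\mathcal L_k(P)-\mathcal L_k(P^\star)}\qquad\text{and}\qquad\exp\Big(\tfrac12\big(\mathcal L_k(P)-\mathcal L_k(P^\star)\big)+\sum_{i<k}\sum_hg_{P,P^\star}(x_h^i)\Big)$$
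are nonnegative supermartingales starting at $1$. Apply Ville's inequality at level $e^\beta$ and a union bound over $P$. For the second claim, also use that $\mathcal L_k(P)-\mathcal L_k(P^\star)\ge-\beta$ on the version space. ∎

## D Detailed Proofs for the Lower Bound in Section 4

### D.1 The hard instances

A *hierarchy* consists of

- groups $i\in\{0,\dots,n-1\}$, where $n\le d\log R$;
- positions $z_i\in[0,\log R]$;
- powers of two $1=n_0<n_1<\dots<n_J$, where $n_J\ge n$.

The *level-$q$ block* of $i$ is the set of groups $\mathcal B_q(i)=\{j:\lfloor j/n_q\rfloor=\lfloor i/n_q\rfloor\}$. Set $M_{ji}=n_q^{-2}$, where $q$ is the least level with $j\in\mathcal B_q(i)$. Then
$$M_{ii}=1,\qquad\sum_jM_{ji}\le\sum_q\frac1{n_q}\le2.\tag{5}$$

Let $m=\lfloor\sqrt N\rfloor$ and $\Delta^2=n\ln m/(128K)$. The hypotheses of Theorem 1 give
$$m\ge2^{12},\qquad nm\le N,\qquad\ln m\ge\tfrac13\ln N,\qquad\Delta^2\le\sigma^2/8.$$
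Put $w_i=\sigma^22^{z_i}\in[\sigma^2,H]$ and $\rho_i=\min\{1,w_i\}$. Let $\ell_i$ be the largest odd integer not exceeding $\max\{1,w_i/2\}$. Then either $\rho_i=1$ or $\ell_i=1$, and
$$\rho_i\ge\sigma^2,\qquad\ell_i\le H-2,\qquad w_i/6\le\rho_i\ell_i\le w_i.\tag{6}$$

**The MDP.** The action set is $\mathcal A=\{0,\dots,n-1\}\times\{1,\dots,m\}$, and only the action at $s_0$ has any effect. Suppose this action is $(i,a)$.

- With probability $1-\rho_i$, the process moves to a payout state with reward $1/2$.
- With probability $\rho_i$, it passes through $\ell_i$ *sampling states of group $i$*. Each of them draws a fresh vector $Y\in\{\pm1\}^{\mathcal A}$. The state records $(i,a)$ and all vectors drawn so far. The last draw leads to a payout state with reward
$$\frac12+\frac{\sigma}{2\sqrt{\rho_i}}\operatorname{sign}\Big(\sum_{t=1}^{\ell_i}Y^{(t)}_{(i,a)}\Big).$$

Payout states lead to an absorbing state, and all other rewards are zero. The kernel is time-homogeneous. By (6), the payout occurs within the horizon and lies in $[0,1]$. Its second moment about $1/2$ is $\sigma^2/4$, whatever the law of the vectors.

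**The models.** There is one model $P_{j,a}$ for each $(j,a)\in\mathcal A$. Under $P_{j,a}$, a vector drawn in group $i$ has independent coordinates. All are fair except coordinate $(j,a)$, whose mean $b_{ji}\in[0,1]$ is defined by
$$\frac{\sqrt{1+b_{ji}}+\sqrt{1-b_{ji}}}2=e^{-f_{ji}},\qquad f_{ji}=\frac{\Delta^2M_{ji}}{w_i}\le\frac18.\tag{7}$$
The left side decreases from $1$ to $2^{-1/2}$ on $[0,1]$, so $b_{ji}$ exists. Squaring (7) gives $e^{-2f}=(1+\sqrt{1-b^2})/2$. This lies between $1-b^2/2\ge e^{-b^2}$ and $1-b^2/4\le e^{-b^2/4}$. Hence
$$2f_{ji}\le b_{ji}^2\le8f_{ji}.\tag{8}$$

### D.2 The regret

**Lemma 6.** *For every hierarchy and every algorithm, there is a model $P_{j,a}$ under which $\mathrm{Reg}\ge\sigma\sqrt{nK\ln N}/500$ with probability at least $1/2$.*

*Proof.* **The gap.** Under $P_{j,a}$, every action other than $(j,a)$ has value exactly $1/2$. For odd $\ell$, consider the expected majority of $\ell$ independent signs of mean $b$. It vanishes at $b=0$, and its derivative in $b$ is
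$$\ell\binom{\ell-1}{(\ell-1)/2}2^{-(\ell-1)}(1-b^2)^{(\ell-1)/2}.$$
When $\ell b^2\le1$, this is at least $\ell\cdot(2\ell)^{-1/2}\cdot\frac12\ge\sqrt\ell/3$. By (6) and (8), $\ell_jb_{jj}^2\le8\Delta^2/\rho_j\le1$. So the value of $(j,a)$ exceeds $1/2$ by at least
$$\frac{\sigma\sqrt{\rho_j}}2\cdot\frac{b_{jj}\sqrt{\ell_j}}3\ge\frac\sigma6\sqrt{\frac{w_j}6\cdot\frac{2\Delta^2}{w_j}}\ge\frac{\sigma\Delta}{11}.\tag{9}$$

**A poorly observed group.** Let $\Pr_0$ and $\mathbb E_0$ refer to the auxiliary model in which all signs are fair. Let $i_k$ be the group chosen in episode $k$. By (5), some group $j$ has $\mathbb E_0\sum_kM_{ji_k}\le2K/n$. Fix this $j$. By Markov's inequality, the event
$$\mathcal E=\Big\{\sum_kM_{ji_k}\le8K/n\Big\}$$
has $\Pr_0(\mathcal E)\ge3/4$.

**Second moments.** Let $\lambda_{a,k}$ be the likelihood ratio of episode $k$ under $P_{j,a}$ relative to the fair model. Condition on the past and on the action in episode $k$, and let $i=i_k$. Then $\mathbb E_0\lambda_{a,k}=1$. For $a\ne a'$ we have $\mathbb E_0[\lambda_{a,k}\lambda_{a',k}]=1$, because the two ratios involve different coordinates. Since $\rho_i=1$ or $\ell_i=1$, (6) and (8) give
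$$\mathbb E_0\lambda_{a,k}^2=1-\rho_i+\rho_i(1+b_{ji}^2)^{\ell_i}\le e^{\rho_i\ell_ib_{ji}^2}\le e^{8\Delta^2M_{ji}}.$$

Let $\Lambda_a$ be the product of $\lambda_{a,k}$ over those $k$ with $\sum_{k'\le k}M_{ji_{k'}}\le8K/n$. Whether episode $k$ is included is determined before its signs are drawn. Therefore
$$\mathbb E_0\Lambda_a=1,\qquad\mathbb E_0[\Lambda_a\Lambda_{a'}]=1\ \ (a\neq a'),\qquad\mathbb E_0\Lambda_a^2\le e^{64\Delta^2K/n}=\sqrt m.$$
With $\bar\Lambda=\frac1m\sum_a\Lambda_a$, it follows that
$$\mathbb E_0|\bar\Lambda-1|\le m^{-1/4},\qquad\frac1m\mathbb E_0\max_a\Lambda_a\le\frac1m\Big(\sum_a\mathbb E_0\Lambda_a^2\Big)^{1/2}\le m^{-1/4}.$$

**Change of measure.** Let $\mathcal F_a$ be the event that $(j,a)$ is chosen in at most $K/2$ episodes. On any history, at most one of these events fails. On $\mathcal E$, $\Lambda_a$ is the likelihood ratio of the whole history. Hence
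$$\frac1m\sum_a\Pr\nolimits_{j,a}(\mathcal F_a)\ge\mathbb E_0\Big[\mathbb 1_{\mathcal E}\Big(\bar\Lambda-\frac1m\max_a\Lambda_a\Big)\Big]\ge\frac34-2m^{-1/4}\ge\frac12.$$
So $\Pr_{j,a}(\mathcal F_a)\ge1/2$ for some $a$. On $\mathcal F_a$, (9) gives
$$\mathrm{Reg}\ge\frac{K\sigma\Delta}{22}\ge\frac{\sigma\sqrt{nK\ln m}}{250}\ge\frac{\sigma\sqrt{nK\ln N}}{500}.\qquad∎$$

### D.3 The Eluder dimension

For $p<J$, let $\nu_p$ be the largest number of level-$p$ blocks that meet $\{i:z_i\in\mathcal I\}$, as $\mathcal I$ ranges over half-open intervals of length $1+2\log n_{p+1}$.

**Lemma 7.** *Every model $Q$ in the class satisfies $\mathrm{DE}_1(\Psi_Q)\le J+1+\sum_{p<J}\nu_p$. If $\nu_p=1$ for all $p<J$, then $\mathrm{DE}_1(\Psi_Q)\le J+1$.*

*Proof.* Fix $Q=P_{j^*,a^*}$ and $\epsilon\in(0,1)$. Let $P=P_{j,a}\ne Q$. The function $g_{P,Q}$ vanishes outside the sampling states. At a sampling state of group $i$, the two product laws differ in exactly two coordinates, so (7) gives
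$$g_{P,Q}=1-\exp\big(-\Delta^2(M_{ji}+M_{j^*i})/w_i\big).$$
Put $\kappa=-\ln(1-\epsilon)/\Delta^2$. The displayed value exceeds $\epsilon$ exactly when $j$ belongs to
$$S_i=\{j:M_{ji}+M_{j^*i}>\kappa w_i\}.$$

Consider an $\epsilon$-eluder sequence whose $t$-th point is in group $i_t$ and whose $t$-th witness is $P_{j_t,a_t}$. Then $j_t\in S_{i_t}$, and $j_t\notin S_{i_s}$ for $s<t$. So the sets $S_{i_t}$ are nonempty and distinct. It suffices to count the distinct nonempty sets $S_i$.

A nonempty $S_i$ equals $\mathcal B_q(i)$, where $q$ is the largest level with $n_q^{-2}+M_{j^*i}>\kappa w_i$. If $q=J$, this is the set of all groups. Suppose $q<J$. Write $M_{j^*i}=n_{q^*}^{-2}$, and call $p=\min\{q,q^*\}$ the *type* of $i$. By the choice of $q$,
$$n_{q+1}^{-2}+n_{q^*}^{-2}\le\kappa w_i<n_q^{-2}+n_{q^*}^{-2}.\tag{10}$$
In particular $n_{p+1}^{-2}\le\kappa w_i<2$. The positions of all groups of type $p$ thus lie in one half-open interval of length $1+2\log n_{p+1}$. These groups meet at most $\nu_p$ level-$p$ blocks.

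If $q^*>q$, then $S_i=\mathcal B_p(i)$ is one of those $\nu_p$ blocks. If $q^*\le q$, then $S_i=\mathcal B_q(j^*)$. There are at most $J+1$ blocks containing $j^*$, and the set of all groups is one of them. This proves the first bound.

Now suppose that every $\nu_p$ equals $1$. All groups of type $p$ lie in a single level-$p$ block $\mathcal B$.

- If $j^*\notin\mathcal B$, each of them has $q^*>p$. So $q=p$ and $S_i=\mathcal B$.
- If $j^*\in\mathcal B$, each of them has $q^*=p$, and (10) gives $n_p^{-2}\le\kappa w_i<2n_p^{-2}$. This confines $z_i$ to an interval of length $1$. Since $\nu_0=1$, there is at most one such group.

Each of the $J$ types contributes at most one set. Adding the set of all groups gives $J+1$. ∎

### D.4 Proof of Theorem 1

By Lemmas 6 and 7, it suffices to construct a hierarchy with $n\ge D$ for which Lemma 7 gives dimension at most $d$.

**Case (a).** Since $R\ge4$, we have $\log^*R\ge2$ and $d\ge26$. Let
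$$d_0=\lfloor d/26\rfloor,\qquad n=d_0\lfloor\log R\rfloor,\qquad z_i=i/d_0.$$
Then $z_i\le\log R$ and $d\log R/104\le n\le d\log R$.

Define $t_0=0$ and $t_{q+1}=2^{t_q}$, and set
$$n_q=t_{q+1}^2=4^{t_q},\qquad J=\max\{\log^*d_0,\log^*R\}.$$
We have $y\le t_{q+1}$ whenever $\log^*y\le q$, so $n_J\ge d_0R\ge n$.

For $p<J$ we have $1+2\log n_{p+1}=1+4t_{p+1}\le5t_{p+1}$. A half-open interval of this length contains the positions of at most $5d_0t_{p+1}$ groups, and these groups are consecutive. Hence
$$\nu_p\le\frac{5d_0t_{p+1}}{n_p}+2=\frac{5d_0}{t_{p+1}}+2.$$
Now $\sum_p1/t_{p+1}\le2$ and $J\le d_0-1+\log^*R$. By Lemma 7, the dimension is at most
$$10d_0+3J+1\le13d_0+3\log^*R\le d.$$

**Case (b).** Let $J=d-1$, and let $\theta_q=\log^{(d-q)}R$ for $0\le q\le J$. Then $\theta_0\ge1$, $\theta_{q+1}=2^{\theta_q}$ and $\theta_J=\log R$. Set $n_0=1$. For $q\ge1$, let $n_q$ be the largest power of two not exceeding $\theta_q$. These sizes increase strictly, because $\theta_1\ge2$ and $2^y\ge2y$ for $y\ge2$. Let
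$$n=\Big\lceil\frac{\log R}{9d\theta_0}\Big\rceil,\qquad z_i=\sum_{q<J}3\theta_q\Big\lfloor\frac i{n_q}\Big\rfloor.$$
Then $D\le n\le d\log R$. If $J=0$ then $n=1=n_J$, and otherwise $n\le\lceil\theta_J/9\rceil\le n_J$. Since $\theta_q<2n_q$ for $q\ge1$,
$$z_i\le(3\theta_0+6d)\,i\le9d\theta_0(n-1)\le\log R.$$

Every summand of $z_i$ is nondecreasing in $i$. So groups in different level-$p$ blocks have positions at least $3\theta_p$ apart. Since $\log n_{p+1}\le\theta_p$, we have $3\theta_p\ge1+2\log n_{p+1}$. Thus $\nu_p=1$ for all $p<J$, and Lemma 7 gives dimension at most $J+1=d$. ∎

## E Detailed Proofs for the Upper Bounds in Section 5

### E.1 Proof of Theorem 2

Set $\eta=\min\{1,\sqrt{d\beta\log R/(\sigma^2K)}\}$ and $g_k=g_{P^k,P^\star}$. Let $T_k$ be the stopping time of Lemma 3 for $g_k$ in episode $k$, and let
$$X_k=\sum_{h<T_k}\psi(g_k(x_h^k))\in[0,2].$$
Write $\bar X_k$ for the mean of $X_k$ given the earlier episodes.

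Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{i\le k}(\bar X_i/4-X_i/2)$ is a supermartingale. So with probability at least $1-\delta/3$,
$$\sum_k\bar X_k\le2\sum_kX_k+4\beta.$$
Assume this and both events of Lemma 5. The total failure probability is at most $\delta$. By optimism and Lemma 3,
$$\mathrm{Reg}\le\sum_k\big(V^{\pi^k}_{P^k}-V^{\pi^k}\big)\le\eta\sum_k\mathrm{Var}_{\pi^k}+\frac{40}\eta\Big(2\sum_kX_k+4\beta\Big).\tag{11}$$

List the pairs $(g_k,x_h^k)$ with $h<T_k$ in chronological order. For each pair, the sum of $g_k$ over the earlier points of the list is at most $\frac32\beta+1\le3\beta$. Indeed, earlier episodes contribute at most $\frac32\beta$ by Lemma 5, and the current episode contributes at most $1$ because $h<T_k$.

Let $n(\epsilon)$ be the number of listed pairs with $g_k(x_h^k)>\epsilon$. Lemma 1 gives $n(\epsilon)\le\min\{KH,4d\beta/\epsilon\}$ for $\epsilon\le1$. Splitting the range of integration at $\eta^2/R$ and $\eta^2$,
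$$\begin{aligned}\sum_kX_k=\int_0^1\psi'(\epsilon)\,n(\epsilon)\,\mathrm d\epsilon&\le\frac{KH\eta^2}R+4d\beta\bigg(\int_{\eta^2/R}^{\eta^2}\frac{\mathrm d\epsilon}\epsilon+\int_{\eta^2}^\infty\frac{\eta\,\mathrm d\epsilon}{2\epsilon^{3/2}}\bigg)\\&=\eta^2\sigma^2K+4d\beta(\ln R+1).\end{aligned}$$
If $\sum_k\mathrm{Var}_{\pi^k}\le\sigma^2K$, then (11) gives $\mathrm{Reg}\le81\eta\sigma^2K+Cd\beta\log R/\eta$. Substituting the value of $\eta$ proves the theorem. ∎

### E.2 Proof of Theorem 3

We first show that some policy is either nearly good enough or informative.

**Lemma 8.** *Consider a $(d,N,\sigma)$-problem with $\log^{(d)}R\ge4$. For every $\eta\in(0,1]$ and every distribution $\mu$ on $\mathcal P_v$, there is a policy $\pi$ with*
$$v-\mathrm{med}_\mu(\pi)\le82\eta\sigma^2+\frac{C_0\Gamma}\eta I_\mu(\pi).$$

*Proof.* Let $e_P=v-\mathrm{med}_\mu(\pi_P)$. If $e_P\le82\eta\sigma^2$ for some $P\in\mathcal P_v$, take $\pi=\pi_P$. Assume from now on that $e_P>82\eta\sigma^2$ for all $P\in\mathcal P_v$.

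Fix $Q\in\mathcal P_v$, write $g_P=g_{P,Q}$, and let
$$\mathcal U_Q=\{P\in\mathcal P_v:V_Q^{\pi_P}\le\mathrm{med}_\mu(\pi_P)\}.$$
For $P\in\mathcal U_Q$, let $T_P$ be the stopping time of Lemma 3 for $g_P$, and define
$$\omega_P(x)=\mathbb 1\{g_P(x)\ge\eta^2/R\}\cdot\mathbb E_{Q^{\pi_P}}\sum_{h<T_P}\mathbb 1\{x_h=x\},\qquad u_P=\sum_x\omega_P(x)\psi(g_P(x)).$$
The steps with $g_P(x_h)<\eta^2/R$ contribute at most $H\eta^2/R=\eta^2\sigma^2$ to the sum in Lemma 3. Therefore
$$e_P\le V_P^{\pi_P}-V_Q^{\pi_P}\le41\eta\sigma^2+40u_P/\eta,$$
and so $u_P\ge\eta e_P/80>0$.

Suppose $\mu(\mathcal U_Q)>0$. Draw $P\sim\mu(\cdot\mid\mathcal U_Q)$, and then draw $x$ with probability $\omega_P(x)\psi(g_P(x))/u_P$. Lemma 2(b), applied to $(g_P,x)$, gives
$$\mathbb E_{P,P'\sim\mu(\cdot\mid\mathcal U_Q)}\bigg[\frac1{u_{P'}}\sum_x\omega_{P'}(x)\min\{g_P(x),g_{P'}(x)\}\bigg]\ge\frac1{192\Gamma}.$$
Since $\sum_{h<T_{P'}}g_{P'}(x_h)\le2$, the inner sum is at most $\mathbb E_{Q^{\pi_{P'}}}\min\{2,\sum_hg_P(x_h)\}$. By Lemma 4, this is at most $18\,\mathbb H^2(P^{\pi_{P'}},Q^{\pi_{P'}})$. Hence
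$$\mathbb E_{P,P'\sim\mu}\frac{\mathbb H^2(P^{\pi_{P'}},Q^{\pi_{P'}})}{e_{P'}}\ge\frac{\eta\,\mu(\mathcal U_Q)^2}{80\cdot18\cdot192\,\Gamma}.$$
This inequality also holds when $\mu(\mathcal U_Q)=0$.

Now average over $Q\sim\mu$. The definition of the median gives $\mathbb E_Q\,\mu(\mathcal U_Q)\ge1/2$, so $\mathbb E_Q\,\mu(\mathcal U_Q)^2\ge1/4$. Since $4\cdot80\cdot18\cdot192\le C_0$,
$$\mathbb E_{P'\sim\mu}\frac{I_\mu(\pi_{P'})}{e_{P'}}\ge\frac\eta{C_0\Gamma}.$$
So some $P'$ satisfies $e_{P'}\le(C_0\Gamma/\eta)I_\mu(\pi_{P'})$, and we take $\pi=\pi_{P'}$. ∎

**Lemma 9 (One phase).** *Given the history before phase $t$, the following holds with probability at least $1-2Ne^{-\beta_t}$. The phase is aborted only if $V^\star<v$, and the episodes played in it satisfy $\sum_k(v-V^{\pi^k})\le B_t$.*

*Proof.* By Lemma 5, $P^\star$ stays in the version space with probability at least $1-Ne^{-\beta_t}$. On this event, an abort implies $P^\star\notin\mathcal P_v$, which means $V^\star<v$.

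Let
$$\gamma_k=\mathbb E_{Q\sim\mu_k}\mathbb H^2\big(Q^{\pi^k},(P^\star)^{\pi^k}\big),\qquad Z_k=\sum_{P\in\mathcal P_v}e^{(\mathcal L_k(P)-\mathcal L_k(P^\star))/2}.$$
When episode $k$ is played, the conditional mean of $Z_{k+1}$ is $(1-\gamma_k)Z_k$. So $Z_k\exp(\sum_{i<k}\gamma_i)$, stopped at the end of the phase, is a nonnegative supermartingale that starts at a value of at most $N$. With probability at least $1-Ne^{-\beta_t}$ it never exceeds $e^{\beta_t}$.

If episode $k$ is played, then $\mathcal P_v$ meets the version space, so $Z_k\ge e^{-\beta_t/2}$. Applying this to the last episode played gives
$$\sum_k\gamma_k\le\tfrac32\beta_t+1\le3\beta_t.\tag{12}$$

The triangle inequality for the Hellinger distance gives $I_{\mu_k}(\pi^k)\le4\gamma_k$. By the definition of the median, and by Lemmas 3 and 4 with reference model $P^\star$,
$$\mathrm{med}_{\mu_k}(\pi^k)-V^{\pi^k}\le2\,\mathbb E_{Q\sim\mu_k}\big|V_Q^{\pi^k}-V^{\pi^k}\big|\le2\eta_t\sigma^2+\frac{1440\gamma_k}{\eta_t}.$$
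The policy $\pi^k$ maximizes the objective in step 2, so it satisfies the inequality of Lemma 8. Adding the two inequalities and using $\Gamma\ge1$,
$$v-V^{\pi^k}\le84\eta_t\sigma^2+\frac{5C_0\Gamma\gamma_k}{\eta_t}.$$
By (12), the sum over the phase is at most $84\eta_t\sigma^22^t+15C_0\Gamma\beta_t/\eta_t\le B_t$. ∎

*Proof of Theorem 3.* We have $\sum_t2Ne^{-\beta_t}\le\delta$, so with probability at least $1-\delta$ the conclusions of Lemma 9 hold in every phase. Assume that they do.

An aborted phase has $V^\star<v$. A completed phase has $V^\star\ge2^{-t}\sum_kV^{\pi^k}\ge v-2^{-t}B_t$. So $V^\star\in[v_-,v_+]$ at all times. In particular the last phase is never aborted, and the algorithm plays all $K$ episodes.

Let $W_t=v_+-v_-$ at the start of phase $t$. Then $W_0=1$, and $W_{t+1}\le W_t/2+2^{-t}B_t$ for $t<\bar t$. Hence $2^tW_t\le1+2\sum_{s<t}B_s$. The regret in phase $t$ is at most $2^tW_t+B_t$. Summing over the phases,
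$$\mathrm{Reg}\le\bar t+1+2\sum_{j=0}^{\bar t}(j+1)B_{\bar t-j}.$$
Finally,
$$B_{\bar t-j}\le C\Big(\sigma\sqrt{\Gamma K2^{-j}\big(\ln(N/\delta)+j+2\big)}+\Gamma\ln(NK/\delta)\Big).$$
With the weights $j+1$, the first terms sum to $O(\sigma\sqrt{\Gamma K\ln(N/\delta)})$ and the second terms sum to $O(\Gamma\ln(NK/\delta)\log^2(2K))$. ∎
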